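# The Price of Arbitrary Regularizers in Distributed Online Optimization with Stochastic Agent Availability

Claude

*Autonomous unpublished manuscript*

## Abstract

Achddou, Cesa-Bianchi and Qiu studied distributed online optimization with $N$ agents, each available with probability $p$ in every round. For a gossip version of FTRL with an arbitrary strongly convex regularizer, they bounded the network regret (the regret averaged over the active agents) by a quantity polynomial in $N$. We determine, up to absolute constants, how far this bound can be improved. Once retuned, their algorithm has regret $O(\sqrt{T\ln N/(1-\rho)})$ after $T$ rounds, where $1-\rho$ is the spectral gap of the gossip matrix, and no algorithm has a better guarantee in these parameters. Over graphs whose Laplacian has condition number at most $\kappa\le N^2$, the minimax regret for large $T$ is of order $(\kappa^{1/4}/p)\sqrt{T\ln(2N/\sqrt\kappa)}$.

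Our main result is that the logarithm is necessary. Euclidean instances cannot show this, since their network regret on an expander does not depend on $N$. We construct norms and regularizers for which the logarithm appears on expanders of large girth, even with linear losses and unlimited messages.

## 1 INTRODUCTION

In distributed online optimization (DOO), the nodes of a graph receive local convex losses and try to predict well on their average while talking only to their neighbors (Hosseini et al., 2013). Achddou et al. (2024) introduced a version in which agents are available at random. Two further features distinguish their work. Performance is averaged over the active agents, and the guarantees hold for every norm and every regularizer that is strongly convex with respect to it.

Their upper bound contains the factor $\min\{\sqrt N,N^{1/4}/\sqrt p\}$, and they leave open the gap to their lower bound. For agents that are always active, Wan et al. (2024) reduce the dependence on $N$ to $\sqrt{\ln N}$ in Euclidean space. The lower bounds of both papers use a cycle, where $N$ is determined by the spectral gap. They therefore do not say whether a large, well-connected network is any harder than a small one.

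There is good reason to expect that it is not. Information needs about $\ln N$ rounds to cross an expander, but in Euclidean space a few gossip steps already give most agents a good estimate of the mean gradient. We show that the expectation is nevertheless false at the level of generality of Achddou et al.

**Main contributions.** We work with equal activation probabilities and prove the following.

- On every bounded-degree graph that looks like a tree up to scale $r$, and whose typical distances exceed $2r$, some norm and regularizer force network regret $\Omega(\min\{T,\sqrt{rT}/p\})$ on all algorithms (Theorem 4). There are expanders on which $r$ is of order $\ln N$.
- We prove matching upper bounds (Theorems 1 and 2). This gives the minimax rate in terms of $(N,\kappa,p)$ and shows that plain gossip is optimal in terms of $(N,\rho)$ (Corollaries 1 and 2).
- The logarithm disappears whenever the network satisfies a Poincaré inequality for the given norm (Theorem 3). As a result, a sparse network resampled in every round can be better than a fixed expander by a factor $\sqrt{\ln N}$, although both have a constant spectral gap (Corollary 3).

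**Technical challenges.** A lower bound on an average must keep most agents ignorant at the same time, while the network as a whole has enough information to identify a good decision. We use the number-on-the-forehead idea of Chandra et al. (1983). Each vertex carries a secret bit, and an agent's loss depends only on the bits that are *far* from it. No agent near $v$ knows the bit of $v$, yet every distant agent penalizes $v$ for guessing it wrongly.

The difficulty is to make this problem easy for a centralized learner. There are $2^N$ secrets, and we need a strongly convex regularizer whose range is an absolute constant. We let the penalty grow gradually with distance and use the four-point condition of trees to learn the loss with $O(1/\varepsilon)$ errors of size $\varepsilon$. Chaining turns this into a martingale inequality, which yields the regularizer.

## 2 SETTING AND NOTATION

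Let $G=(V,E)$ be a connected graph with $N\ge2$ vertices, distance $\mathrm{dist}$, and closed balls $B(v,r)$. Let $\kappa(G)=\lambda_1(G)/\lambda_{N-1}(G)$ be the ratio of the largest to the smallest nonzero eigenvalue of its Laplacian.

A *geometry* consists of a compact convex set $\mathcal X\subset\mathbb R^d$, a norm $\|\cdot\|$, and a lower semicontinuous regularizer $\psi:\mathcal X\to[0,D^2]$ that is $\mu$-strongly convex for this norm. The local losses $\ell_t(v,\cdot)$ are convex. They are fixed in advance, together with subgradients $\nabla\ell_t(v,x)$ of dual norm at most $L$. By rescaling the regularizer, the norm and the losses, **we assume $D=L=\mu=1$**. In general, all our bounds are multiplied by $DL/\sqrt\mu$.

In round $t$, each agent joins the active set $S_t$ independently with probability $p\in[1/N,1]$. Each edge between active agents is *live* independently with probability $q\in(0,1]$. The basic model has $q=1$. Rounds are independent and proceed as follows.

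1. Every $v\in S_t$ predicts $x_t(v)\in\mathcal X$ and observes $g_t(v)=\nabla\ell_t(v,x_t(v))$. We set $g_t(v)=0$ for $v\notin S_t$.
2. Agents see which of their edges are live and simultaneously exchange messages along them.

Omitting the rounds with $S_t=\emptyset$, the *network regret* is
$$
R_T=\sum_{t=1}^T\frac1{|S_t|^2}\sum_{u,v\in S_t}\ell_t(u,x_t(v))-\min_{x\in\mathcal X}\sum_{t=1}^T\frac1{|S_t|}\sum_{u\in S_t}\ell_t(u,x).
$$
Strong convexity bounds the diameter of $\mathcal X$ by $\sqrt8$, so $R_T\le3T$. The letters $c,C,C_0,C_1$ denote positive absolute constants.

**Remark 1.** A lower bound for some of the agents does not give one for $R_T$, because better informed agents may have negative regret. The proof of Theorem 3 of Achddou et al. (2024) drops the terms of those agents, and we do not rely on it. In our instances all losses are nonnegative and the comparator has loss zero.

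## 3 THE ALGORITHMS

For a learning rate $\eta>0$, let
$$x(z)=\operatorname*{argmin}_{x\in\mathcal X}\{\langle z,x\rangle+\psi(x)/\eta\}.$$
Both algorithms below predict $x_t(v)=x(z_t(v))$, where $z_t(v)$ estimates
$$\bar z_t=\sum_{s<t}\bar g_s,\qquad \bar g_s=\frac1N\sum_{u}g_s(u).$$

**Gossip-FTRL** is the algorithm of Achddou et al. It sets $z_1(v)=0$ and
$$z_{t+1}(v)=\sum_uW_t(v,u)z_t(u)+g_t(v).$$
Here $W_t$ is a doubly stochastic matrix, given by a fixed function of the live edges of round $t$ and supported on these edges and the diagonal. We write $A=\mathbb E[W_1^\top W_1]$ and $\rho^2=\lambda_2(A)$, and we assume $\rho<1$.

**Relay-FTRL** uses the RelaySum scheme (Vogels et al., 2021) on a breadth-first spanning tree known to the agents. Agent $v$ stores the sum $M(v)$ of its own gradients and the last vector $M(u,v)$ received from each tree neighbor $u$, all initially zero. When active, it predicts using
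$$z_t(v)=\frac1N\Big(M(v)+\sum_uM(u,v)\Big).$$
It then adds $g_t(v)$ to $M(v)$ and sends $M(v)+\sum_{u\ne w}M(u,v)$ along each live tree edge $\{v,w\}$.

In both algorithms a message is a single vector.

## 4 UPPER BOUNDS

The bounds in this section hold in every geometry. Proofs not given in the main text are in the appendix.

**Theorem 1.** *Let $\tau=(3+\ln N)/(1-\rho)$ and $\eta=1/(p\sqrt{\tau T})$. Then Gossip-FTRL satisfies $\mathbb E R_T\le7\sqrt{\tau T}$.*

**Theorem 2.** *Let $\tau=2\operatorname{diam}(G)/(p^2q)$ and $\eta=1/(p\sqrt{\tau T})$. Then Relay-FTRL satisfies $\mathbb E R_T\le7\sqrt{\tau T}$.*

The next result restricts where a logarithmic lower bound can be found. Following Mendel and Naor (2014), let $\gamma$ be the least constant such that, for all $x_1,\dots,x_N\in\mathbb R^d$,
$$
\frac1{N^2}\sum_{u,v}\|x_u-x_v\|^2\le\frac\gamma N\sum_{u,v}A(u,v)\|x_u-x_v\|^2. \tag{1}
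$$

**Theorem 3.** *With $\eta=1/(8p\sqrt{\gamma T})$, Gossip-FTRL satisfies $\mathbb E R_T\le19\sqrt{\gamma T}$.*

For a Euclidean norm, diagonalizing $A$ gives $\gamma=1/(1-\rho^2)$. The regret is then $O(\sqrt{T/(1-\rho)})$ for every $N$.

**Comparison with previous bounds.** When it is also tuned with knowledge of $\rho$, the bound in Theorem 1 of Achddou et al. is of order
$$\min\{\sqrt N,N^{1/4}/\sqrt p\}\sqrt{T/(1-\rho)}.$$
Theorem 1 replaces the first factor by $\sqrt{\ln N}$. Its proof uses the mixing-time truncation of Duchi et al. (2012).

## 5 LOWER BOUND

Our lower bound allows unlimited messages, memory and shared randomness. The agents may know the graph, the geometry, and all past and future active sets and live edges.

**Theorem 4.** *Let $r\ge1$ be an integer. Suppose that $G$ has maximum degree at most $\Delta$ and that*

1. *$G$ has no cycle of length at most $16r$;*
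2. *every ball of radius $2r$ has at most $N/2$ vertices.*

*For all $T\ge1$, $p\in[1/N,1]$ and $q\in(0,1]$, there is a geometry in which every algorithm satisfies, on some sequence of linear losses,*
$$
\mathbb E R_T\ge c\,\min\left\{T,\sqrt{\frac{rT}{\Delta p^2q}}\right\}.
$$

We first describe the losses. Let $Y=\{0,1\}^V$, and let $\mathcal P\subset\mathbb R^Y$ be the simplex of distributions on $Y$. For $u,w\in V$ define
$$\varphi_u(w)=\min\left\{1,\Big(\frac{\mathrm{dist}(u,w)}r-1\Big)_+\right\}.$$
For $\omega=(u,b)\in V\times Y$, define $f_\omega\in[0,1]^Y$ by
$$
f_{u,b}(y)=\max\{\varphi_u(w):y(w)\ne b(w)\},\qquad\max\emptyset=0 .
$$
Three properties are immediate:

- **(P1)** $f_{u,b}(b)=0$.
- **(P2)** If $\mathrm{dist}(u,v)\le r$, the vector $f_{u,b}$ does not depend on $b(v)$.
- **(P3)** If $\mathrm{dist}(u,v)\ge2r$, then $f_{u,b}(y)\ge\mathbf 1\{y(v)\ne b(v)\}$.

The core of the argument is the following proposition, proved in Appendix E.

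**Proposition 1.** *If $G$ has no cycle of length at most $16r$, there are a norm $|\cdot|$ on $\mathbb R^Y$ and a lower semicontinuous function $\psi_0:\mathcal P\to[0,C_0]$ such that $\psi_0$ is $1$-strongly convex for $|\cdot|$, and $|\langle f_\omega,x\rangle|\le|x|$ for all $\omega$ and $x$. The constant $C_0$ does not depend on $G$ or $r$.*

*Proof of Theorem 4.* **The instance.** Let
$$s=\min\left\{T,\left\lceil\frac r{6\Delta p^2q}\right\rceil\right\},\qquad K=\lfloor T/s\rfloor.$$
Take $\mathcal X=\mathcal P^K$, and for $x=(x^1,\dots,x^K)$ put
$$
\|x\|^2=\frac1{C_0K}\sum_k|x^k|^2,\qquad \psi(x)=\frac1{C_0K}\sum_k\psi_0(x^k).
$$
This is a geometry with $D=\mu=1$.

Split the first $Ks$ rounds into $K$ blocks of length $s$, and draw independent uniform secrets $b^1,\dots,b^K\in Y$. Throughout block $k$, set
$$\ell_t(u,x)=\frac{\langle f_{u,b^k},x^k\rangle}{\sqrt{C_0K}}.$$
Any remaining rounds have loss zero. The losses are linear and nonnegative, and their gradients have dual norm at most $1$. By (P1), the decision whose $k$-th component is the point mass at $b^k$, for every $k$, has total loss zero.

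**An agent is often ignorant of its own bit.** Fix a round $t$ in block $k$. Call $v$ *exposed* if some walk of $r$ edges ending at $v$ has its edges live in strictly increasing rounds of this block, all before $t$. By a union bound, this has probability at most
$$
\Delta^r\binom{s-1}r(p^2q)^r\le\left(\frac{e\Delta(s-1)p^2q}r\right)^r\le\left(\frac e6\right)^r\le\frac12 .
$$

Condition on all active sets and live edges, and suppose that $v\in S_t$ is not exposed. Then $x_t(v)$ is determined by the algorithm's randomness, the earlier secrets, and the vectors $f_{w,b^k}$ with $w\in B(v,r)$. By (P2), it is independent of the fair bit $b^k(v)$. By (P3), for every $u\notin B(v,2r)$, the conditional expectation of $\ell_t(u,x_t(v))$ is therefore at least $1/(2\sqrt{C_0K})$.

**Averaging over the active agents.** Assumption 2 forces $N\ge6$. Since $p\ge1/N$,
$$\Pr(|S_t|\le1)\le\Big(1-\frac1N\Big)^N\Big(1+\frac N{N-1}\Big)\le\frac{11}{5e}\le\frac56.$$
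By symmetry, each ordered pair $u\ne v$ satisfies
$$
\mathbb E\frac{\mathbf 1\{u,v\in S_t\}}{|S_t|^2}=\frac{\mathbb E\big[(1-1/|S_t|)\mathbf 1\{|S_t|\ge2\}\big]}{N(N-1)}\ge\frac1{12N^2}.
$$
At least $N^2/2$ ordered pairs have $u\notin B(v,2r)$, and exposure is independent of $S_t$. The expected loss in round $t$ is thus at least
$$\frac{N^2}2\cdot\frac1{12N^2}\cdot\frac12\cdot\frac1{2\sqrt{C_0K}}=\frac1{96\sqrt{C_0K}}.$$
Summing over the $Ks$ rounds and using $K\ge T/(2s)$ gives
$$\mathbb ER_T\ge\frac{\sqrt{sT}}{96\sqrt{2C_0}}.$$
Some fixed choice of the secrets attains at least this average. ∎

## 6 THE GOSSIP MATRIX AND THE MINIMAX RATES

To compare Theorems 2 and 4, we relate the diameter and the scale $r$ to the condition number. For $\kappa\ge1$, put
$$m=\min\{\sqrt\kappa,N\},\qquad H(N,\kappa)=m\ln(2N/m).$$

**Proposition 2.** *Every connected graph with $N$ vertices and $\kappa(G)\le\kappa$ has diameter at most $5H(N,\kappa)$. Conversely, for all $N,\kappa\ge C$, some such graph satisfies the assumptions of Theorem 4 with $\Delta=6$ and $r\ge cH(N,\kappa)$.*

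Together with Theorems 2 and 4 and the bound $R_T\le3T$, this determines the minimax rate.

**Corollary 1.** *For all $N,\kappa\ge C$, $p\in[1/N,1]$, $q\in(0,1]$ and $T\ge1$,*
$$
\sup_{\substack{G:\ |V|=N\\ \kappa(G)\le\kappa}}\ \sup_{\text{geometries}}\ \inf_{\text{algorithms}}\ \sup_{\text{losses}}\ \mathbb ER_T
=\Theta\left(\min\left\{T,\sqrt{\frac{H(N,\kappa)\,T}{p^2q}}\right\}\right).
$$

Now consider the gossip matrix used by Achddou et al.,
$$W_t=I-\mathrm{Lap}(G_t)/\lambda_1(G),$$
where $G_t$ is the graph of live edges. We have $2W_t-I\preceq W_t^2\preceq W_t$ and $\mathbb E\,\mathrm{Lap}(G_t)=p^2q\,\mathrm{Lap}(G)$. Hence
$$\frac{p^2q}{\kappa(G)}\le1-\rho^2\le\frac{2p^2q}{\kappa(G)}.$$
Applying Theorem 4 to the graph of Proposition 2 with $\kappa=C$ gives the following.

**Corollary 2.** *For every $N\ge C$ there is a graph with $N$ vertices and maximum degree $6$ such that, for all $p,q,T$, this gossip matrix has $1-\rho=\Theta(p^2q)$, and in some geometry every algorithm has worst-case regret*
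$$\mathbb ER_T\ge c\,\min\left\{T,\sqrt{\frac{T\ln N}{1-\rho}}\right\}.$$

Thus Theorem 1 is optimal at every scale of the spectral gap. In particular, no bound of the form $F(\rho,\kappa,p)\,DL\sqrt{T/\mu}$ holds for all regularizers, whatever the function $F$ and the algorithm, even when $p=q=1$.

The corollaries also bear on the question of Achddou et al. about acceleration. The dependence $\kappa^{1/4}$ of Wan et al. (2024) remains attainable for $p<1$, but the dependence $(1-\rho)^{-1/4}$ does not.

## 7 RANDOM EDGES

One might attribute Corollary 2 solely to the time that information needs to cross an expander. The random-edge model of Lei et al. (2020) shows that delay alone is not enough.

**Corollary 3.** *Let $G$ be the clique, with $p=1$ and $q=1/N$. For a suitable gossip matrix, Gossip-FTRL satisfies $\mathbb ER_T\le74\sqrt T$ in every geometry.*

*Proof.* Let $W_t$ average the two endpoints of every live edge that touches no other live edge, and leave the other agents unchanged. Agents can implement this by attaching their live degree to their messages. Since $W_t^\top W_t=W_t$, all off-diagonal entries of $A$ equal
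$$a=\frac1{2N}\Big(1-\frac1N\Big)^{2(N-2)}\ge\frac1{2e^2N}.$$
So (1) holds in every norm with $\gamma=1/(Na)\le2e^2$, and Theorem 3 applies. ∎

In this network a piece of information reaches at most $2^k$ agents in $k$ rounds in expectation, so typical delays are also $\Omega(\ln N)$. Its worst-case regret is nevertheless of order $\sqrt T$, against $\sqrt{T\ln N}$ on the expander of Corollary 2 with $p=q=1$.

## 8 OPEN PROBLEMS

Our hard geometry depends on the graph and on $T,p,q$. Its dimension is exponential in $N$, and the constant $C_0$ is large. Some growth of the dimension is necessary, since John's theorem gives $\gamma\le d/(1-\rho^2)$. We do not know whether dimension polynomial in $N$ and $T$ suffices. We also do not know whether some family of fixed bounded-degree graphs has network regret $O(\sqrt T)$ uniformly over all geometries. By Theorem 4, such a family must have bounded girth.

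## A Additional related works

For individual regret with always-active agents, the Euclidean bounds of Wan et al. (2024) and their extension to compressed messages (Yang et al., 2026) are tight up to logarithmic factors. For the average over agents on a fixed graph, disagreement bounds free of $N$ are known in Euclidean space and on Hadamard manifolds; see Cai et al. (2026, Lemma 3.1). Repeating a loss over blocks is a standard way to exploit delay (Weinberger and Ordentlich, 2002).

Inequality (1) is the subject of the theory of nonlinear spectral gaps (Mendel and Naor, 2014). The closest geometric work we know is arXiv:2612.22918, which uses expanders of large girth and super weak compactness to construct a super-reflexive space whose sphere does not embed uniformly into Hilbert space. By Theorem 3, a large constant in (1) is necessary for our lower bound. It does not by itself restrict algorithms with arbitrary messages, which is why we need (P2) and (P3).

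Proposition 1 draws on three known ideas. Lemma 3 adapts the closure algorithm (Helmbold et al., 1990). Lemma 4 is a weighted variant of the horizon-free chaining of Alon et al. (2021) and Block et al. (2021). Obtaining a convex function from a martingale inequality goes back to Pisier (1975), and was used in online learning by Srebro et al. (2011).

## B Preliminary results

Let $\Phi(z)=\max_{x\in\mathcal X}\{-\langle z,x\rangle-\psi(x)/\eta\}$. Strong convexity gives, for all $x\in\mathcal X$,
$$\Phi(z)\ge-\langle z,x\rangle-\frac{\psi(x)}\eta+\frac{\|x-x(z)\|^2}{2\eta}. \tag{2}$$
Two standard consequences are $\|x(z)-x(z')\|\le\eta\|z-z'\|_*$ and
$$\Phi(z+g)\le\Phi(z)-\langle g,x(z)\rangle+\frac\eta2\|g\|_*^2. \tag{3}$$
Telescoping (3) shows that single-agent FTRL on vectors $g_t$ has regret at most $1/\eta+\frac\eta2\sum_t\|g_t\|_*^2$.

Let $\mathcal F_t$ be the history before round $t$. In both algorithms, $x_t(v)=x(z_t(v))$ is defined and $\mathcal F_t$-measurable for every $v$, active or not.

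**Lemma 1.** *Let $\bar x_t\in\mathcal X$ be $\mathcal F_t$-measurable. Put $\delta_t=\frac1N\sum_v\|x_t(v)-\bar x_t\|$ and $\alpha=\Pr(S_t\ne\emptyset)$. Then*
$$
\mathbb ER_T\le\alpha\,\mathbb E\Big[3\sum_t\delta_t+\frac1p\max_{x\in\mathcal X}\sum_t\langle\bar g_t,\bar x_t-x\rangle\Big]+\sqrt{2T}.
$$

*Proof.* As in the decomposition of Achddou et al., for $u,v\in S_t$ we have
$$\ell_t(u,x_t(v))-\ell_t(u,x)\le\|x_t(v)-\bar x_t\|+2\|x_t(u)-\bar x_t\|+\langle g_t(u),\bar x_t-x\rangle.$$
Average this over $u,v\in S_t$. Since $\mathbb E[\mathbf 1\{v\in S_t\}/|S_t|]=\alpha/N$, the norm terms have conditional mean $3\alpha\delta_t$.

The last term becomes $\langle h_t,\bar x_t-x\rangle$, where $h_t=|S_t|^{-1}\sum_ug_t(u)$, and $h_t=0$ if $S_t=\emptyset$. The vector
$$\xi_t=h_t-\frac\alpha p\bar g_t=\Big(1-\frac{\alpha|S_t|}{Np}\Big)h_t$$
has conditional mean zero. Since $\mathbb E|S_t|^2\le2(Np)^2$, we have $\mathbb E\|\xi_t\|_*^2\le1-2\alpha+2\alpha^2\le1$.

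Let $w_t$ be the predictions of FTRL on $(\xi_t)$ with learning rate $\sqrt{2/T}$. Then $\mathbb E\langle\xi_t,\bar x_t-w_t\rangle=0$, so
$$\mathbb E\max_x\sum_t\langle\xi_t,\bar x_t-x\rangle=\mathbb E\max_x\sum_t\langle\xi_t,w_t-x\rangle\le\sqrt{2T}.\qquad∎$$

**Lemma 2.** *Suppose that $\tau\ge1$ and $\frac1N\sum_v\mathbb E\|z_t(v)-\bar z_t\|_*\le p\tau$ for all $t$. If $\eta=1/(p\sqrt{\tau T})$, then $\mathbb ER_T\le7\sqrt{\tau T}$.*

*Proof.* Apply Lemma 1 with $\bar x_t=x(\bar z_t)$. We have $\mathbb E\delta_t\le\eta p\tau$ and $\mathbb E\|\bar g_t\|_*^2\le2p^2$. Hence
$$\mathbb ER_T\le3\eta p\tau T+\frac1{\eta p}+\eta pT+\sqrt{2T}\le7\sqrt{\tau T}.\qquad∎$$

## C Proofs of Theorems 1 and 2

It suffices to verify the hypothesis of Lemma 2.

**Theorem 1.** Let $\Pi_s=W_{t-1}\cdots W_{s+1}$, which is independent of $S_s$. Unrolling the update gives
$$\frac1N\sum_v\|z_t(v)-\bar z_t\|_*\le\frac1N\sum_{s<t}\sum_{u\in S_s}\big\|\Pi_se_u-\tfrac1N\mathbf 1\big\|_1 .$$
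Each factor of $\Pi_s$ multiplies the expected squared Euclidean norm of a vector orthogonal to $\mathbf 1$ by at most $\rho^2$. The expectation of the right-hand side is therefore at most
$$p\sum_{k\ge0}\min\{2,\sqrt N\rho^k\}.$$
Splitting the sum at $k_0=\lceil\ln N/(2(1-\rho))\rceil$ bounds this by $p\,(2k_0+1/(1-\rho))\le p\tau$. ∎

**Theorem 2.** Extend the activation process to all integer times, with zero gradients before round $1$. Fix $u\ne v$, and let $e_1,\dots,e_k$ be the tree path from $v$ to $u$, so that $k\le2\operatorname{diam}(G)$. Put $t_0=t$, and let $t_i$ be the last round before $t_{i-1}$ in which $e_i$ is live.

By induction along the path, the contribution of $u$ to $Nz_t(v)$ is $\sum_{s\le t_k}g_s(u)$. The contribution of $v$ itself is $\sum_{s<t}g_s(v)$.

When the rounds are read backwards from $t-1$, the number $t-t_k$ is a stopping time with mean $k/(p^2q)\le\tau$. By Wald's identity, $u$ is active in at most $p\tau$ of the rounds $t_k,\dots,t-1$ in expectation. This bounds the expected norm of the sum of its missing gradients. Averaging over $u$ gives $\mathbb E\|z_t(v)-\bar z_t\|_*\le p\tau$. ∎

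## D Proof of Theorem 3

Take $\bar x_t=\frac1N\sum_vx_t(v)$ in Lemma 1. Define
$$x_t'(v)=x\Big(\sum_uW_t(v,u)z_t(u)\Big),\qquad \mathcal E_t=\sum_{v,u}W_t(v,u)\|x_t(u)-x'_t(v)\|^2,$$
and let $\Phi_t=\sum_v\Phi(z_t(v))$.

Apply (2) with $z=z_t(u)$ and $x=x'_t(v)$, sum with weights $W_t(v,u)$, and then apply (3). This gives
$$\sum_v\langle g_t(v),x'_t(v)\rangle\le\Phi_t-\Phi_{t+1}-\frac{\mathcal E_t}{2\eta}+\frac{\eta|S_t|}2 .$$
Active agents average only with active agents. So the triangle and Cauchy–Schwarz inequalities give
$$\sum_{v\in S_t}\|x'_t(v)-\bar x_t\|\le\sqrt{|S_t|\mathcal E_t}+\sum_{u\in S_t}\|x_t(u)-\bar x_t\|,$$
where $\sqrt{|S_t|\mathcal E_t}\le\mathcal E_t/(4\eta)+\eta|S_t|$. Moreover, $\Phi_1\le0$, and $\Phi_{T+1}\ge-N\langle\bar z_{T+1},x\rangle-N/\eta$ for every $x\in\mathcal X$. Summing over $t$ yields
$$
N\max_x\sum_t\langle\bar g_t,\bar x_t-x\rangle\le\frac N\eta+\sum_t\Big(\frac32\eta|S_t|+\sum_{u\in S_t}\|x_t(u)-\bar x_t\|-\frac{\mathcal E_t}{4\eta}\Big).
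$$

Next, sum the inequality
$$\|x_t(u)-x_t(u')\|^2\le2\|x_t(u)-x'_t(v)\|^2+2\|x_t(u')-x'_t(v)\|^2$$
with weights $W_t(v,u)W_t(v,u')$. By (1) and Jensen's inequality,
$$\mathbb E[\mathcal E_t\mid\mathcal F_t]\ge\frac14\sum_{u,u'}A(u,u')\|x_t(u)-x_t(u')\|^2\ge\frac{N\delta_t^2}{4\gamma}.$$
The expectation on the right-hand side of Lemma 1 is thus at most
$$\frac1{\eta p}+\frac32\eta T+\sum_t\mathbb E\Big[4\delta_t-\frac{\delta_t^2}{16\gamma\eta p}\Big]\le\frac1{\eta p}+\frac32\eta T+64\gamma\eta pT.$$

Finally, test (1) on a family with a single nonzero vector $x_v$. Since $A(v,v)\ge1-p$, we get $\gamma\ge1/(2p)$. Hence
$$\mathbb ER_T\le\frac1{\eta p}+67\gamma\eta pT+2\sqrt{\gamma T}\le19\sqrt{\gamma T}.\qquad∎$$

## E Proof of Proposition 1

Throughout this section, $G$ has no cycle of length at most $16r$.

### E.1 A mistake bound

A *cell* is a subcube of $Y$: the coordinates in a set $U\subseteq V$ are free, and the others are fixed. Its *estimate* at $\omega=(u,b)$ is the maximum $F$ of $f_\omega$ over the cell.

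For $\varepsilon\in(0,1]$, the *$\varepsilon$-update at $\omega$* replaces $U$ by
$$U'=\{w\in U:\varphi_u(w)\le F-\varepsilon\}$$
and fixes each coordinate $w\in U\setminus U'$ to $b(w)$. The result is always a nonempty cell. The update is *valid for $y$* if $y$ lies in the old cell and $f_\omega(y)\le F-\varepsilon$.

**Lemma 3.** *An update that is valid for $y$ keeps $y$ in the cell. Starting from the cell $Y$, any sequence of $\varepsilon$-updates valid for $y$ has length at most $6/\varepsilon$.*

*Proof.* Consider a valid update. If $\varphi_u(w)>F-\varepsilon$, then $\varphi_u(w)>f_\omega(y)$, and so $y(w)=b(w)$. This proves the first claim.

Since $F\ge\varepsilon>0$, there are a point $y'$ of the old cell and a vertex $w^*$ with $y'(w^*)\ne b(w^*)$ and $\varphi_u(w^*)=F$. We have just seen that $y(w^*)=b(w^*)$. Two points of the cell thus differ at $w^*$, so $w^*\in U$. The definition of $\varphi_u$ gives
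$$\mathrm{dist}(u,w^*)\ge r(1+F),\qquad \mathrm{dist}(u,a)\le r(1+F-\varepsilon)\le2r\quad\text{for all }a\in U'. \tag{4}$$

Let $u_1$ be the vertex used in the first update. From then on, $U\subseteq B(u_1,2r)$, and $U$ has diameter at most $4r$. Consider a later update with $U'\ne\emptyset$. By (4), $u\in B(u_1,4r)$.

On $B(u_1,4r)$, graph distances agree with distances in a breadth-first tree rooted at $u_1$. Indeed, tree paths between these vertices have length at most $8r$, so a shorter path would create a cycle of length less than $16r$. The four-point condition for trees therefore gives, for all $a,a'\in U'$,
$$
\mathrm{dist}(a,a')+\mathrm{dist}(u,w^*)\le\max\{\mathrm{dist}(u,a)+\mathrm{dist}(a',w^*),\ \mathrm{dist}(u,a')+\mathrm{dist}(a,w^*)\}.
$$
Using (4) and $w^*\in U$, we obtain $\operatorname{diam}U'\le\operatorname{diam}U-\varepsilon r$.

There are thus at most $4/\varepsilon$ such updates. At most one update empties $U$, and no update is valid afterwards. The total is at most $2+4/\varepsilon\le6/\varepsilon$. ∎

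### E.2 A martingale inequality

Define the seminorm $[x]=\max_\omega|\langle f_\omega,x\rangle|$ on $\mathbb R^Y$. A *dyadic martingale in $\mathcal P$* is a finite sequence $\pi_0,\dots,\pi_n\in\mathcal P$ with $\pi_i=\pi_{i-1}+\sigma_id_i$. Here $\pi_0$ is deterministic, the $\sigma_i$ are independent uniform signs, and $d_i$ is a function of $\sigma_1,\dots,\sigma_{i-1}$.

**Lemma 4.** *Every dyadic martingale in $\mathcal P$ satisfies $\mathbb E\sum_i[d_i]^2\le C_1$.*

*Proof.* Choose $\omega_i$ attaining $[d_i]$, as a function of $\sigma_1,\dots,\sigma_{i-1}$. Put $a_i=\langle f_{\omega_i},d_i\rangle$ and $Q=\mathbb E\sum_ia_i^2<\infty$.

Given all the signs, draw $y$ from $\pi_n$. The law of $y$ given $\sigma_1,\dots,\sigma_i$ is $\pi_i$, so
$$Q=\mathbb E\sum_i\sigma_ia_if_{\omega_i}(y). \tag{5}$$

*Step 1: approximations.* Let $\zeta_1,\dots,\zeta_n$ be independent and uniform on $(0,1)$, independent of $(\sigma,y)$. For $j\ge1$, call step $i$ *$j$-marked* if $\zeta_i\le8^ja_i^2$.

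Run $j$ starts from the cell $Y$. At each $j$-marked step $i$, it repeats the $2^{-j}$-update at $\omega_i$ for as long as this update is valid for $y$. At other steps it does nothing. Let $F_i^j$ be its estimate at $\omega_i$ at the end of step $i$, and put $F_i^0=1$.

Call step $i$ *bad* for run $j$ if the update at $\omega_i$ would be valid at the start of the step. The error $F_i^j-f_{\omega_i}(y)$ lies in $[0,1]$, and it is at most $2^{-j}$ unless step $i$ is bad and unmarked.

Given $(\sigma,y)$, whether step $i$ is bad depends only on $\zeta_1,\dots,\zeta_{i-1}$. A step can be unmarked only if $8^ja_i^2<1$, and in that case its conditional probability of being marked is exactly $8^ja_i^2$. By Lemma 3,
$$\mathbb E\sum_ia_i^2\,\mathbf 1\{i\text{ bad, unmarked}\}\le8^{-j}\,\mathbb E\sum_i\mathbf 1\{i\text{ bad, marked}\}\le6\cdot4^{-j}.$$
Consequently, for all $j\ge0$,
$$\mathbb E\sum_ia_i^2\big(F^j_i-f_{\omega_i}(y)\big)^2\le4^{-j}(Q+6). \tag{6}$$

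*Step 2: encoding the runs.* Fix $j\ge1$ and let $h_i=F_i^j-F_i^{j-1}$. By (6) and Minkowski's inequality,
$$\mathbb E\sum_ia_i^2h_i^2\le9\cdot4^{-j}(Q+6). \tag{7}$$

Encode run $j$ by a list of $6\cdot2^j$ nonnegative integers. For each update, record the rank of its step among the $j$-marked steps, and pad the list with zeros. If $j\ge2$, append the list of run $j-1$. The resulting list $\theta^*$ has a fixed length, at most $9\cdot2^j$. Its entries are at most the number $n_j$ of $j$-marked steps, and $\mathbb En_j\le8^jQ$.

Any fixed list $\theta$ of this length can be replayed *without knowing $y$*. At its $l$-th marked step, each run performs as many updates as its part of the list has entries equal to $l$. This defines numbers $h_i(\theta)$ that depend only on $\theta$, $\zeta$ and $\sigma_1,\dots,\sigma_{i-1}$, and that satisfy $h_i(\theta^*)=h_i$.

*Step 3: one level of the chain.* For fixed $\theta$ and $\lambda>0$, the inequality $\cosh x\le e^{x^2/2}$ shows that
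$$Z(\theta)=\exp\Big(\lambda\sum_i\sigma_ia_ih_i(\theta)-\frac{\lambda^2}2\sum_ia_i^2h_i(\theta)^2\Big)$$
has expectation at most $1$. The weights
$$\nu(\theta)=\prod_l\frac1{(\theta_l+1)(\theta_l+2)}$$
sum to $1$ over all lists. Therefore
$$\mathbb E[\nu(\theta^*)Z(\theta^*)]\le\sum_\theta\nu(\theta)\,\mathbb EZ(\theta)\le1.$$
Jensen's inequality now gives
$$\mathbb E\sum_i\sigma_ia_ih_i\le\frac\lambda2\,\mathbb E\sum_ia_i^2h_i^2+\frac1\lambda\,\mathbb E\ln\frac1{\nu(\theta^*)},$$
and also
$$\mathbb E\ln\frac1{\nu(\theta^*)}\le18\cdot2^j\ln(8^jQ+2)\le18\,j\,2^j\ln(8Q+8).$$
Using (7) and optimizing $\lambda$, we obtain
$$\mathbb E\sum_i\sigma_ia_i(F^j_i-F_i^{j-1})\le18\sqrt{j2^{-j}}\,\sqrt{(Q+6)\ln(8Q+8)}. \tag{8}$$

*Step 4: summing the levels.* We have $\mathbb E\sum_i\sigma_ia_iF_i^0=0$. By (5), (6) and Cauchy–Schwarz, $\mathbb E\sum_i\sigma_ia_iF_i^j\to Q$ as $j\to\infty$. Since $\sum_{j\ge1}\sqrt{j2^{-j}}<9$, summing (8) gives
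$$Q\le162\sqrt{(Q+6)\ln(8Q+8)}.$$
The right-hand side is $o(Q)$ as $Q\to\infty$. Hence $Q$ is bounded by an absolute constant. ∎

### E.3 The regularizer

For $\pi\in\mathcal P$, let $\Gamma(\pi)$ be the supremum of $\mathbb E\sum_i[d_i]^2$ over all dyadic martingales in $\mathcal P$ that start at $\pi$. Lemma 4 gives $0\le\Gamma\le C_1$.

A martingale started at $(\pi+\pi')/2$ may jump to $\pi$ or $\pi'$ and then continue with any martingale from that point, padded with zero increments if necessary. Therefore
$$\Gamma\Big(\frac{\pi+\pi'}2\Big)\ge\frac{\Gamma(\pi)+\Gamma(\pi')}2+\frac{[\pi-\pi']^2}4.$$

Define the norm $|x|=\sqrt{[x]^2+\|x\|_2^2}$, which dominates $|\langle f_\omega,x\rangle|$ for every $\omega$. The function $\psi_1(\pi)=C_1-\Gamma(\pi)+\|\pi\|_2^2$ takes values in $[0,C_1+1]$ and satisfies
$$\psi_1\Big(\frac{\pi+\pi'}2\Big)\le\frac{\psi_1(\pi)+\psi_1(\pi')}2-\frac{|\pi-\pi'|^2}4.$$
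It follows that $\lambda\mapsto\psi_1(\pi+\lambda(\pi'-\pi))-\lambda^2|\pi'-\pi|^2$ is bounded and midpoint convex on $[0,1]$, hence convex. So $\psi_1$ is $2$-strongly convex for $|\cdot|$.

Let $\psi_0$ be the lower semicontinuous envelope of $\psi_1$. The bounds on the range and the strong convexity inequality pass to the limit. This proves Proposition 1 with $C_0=C_1+1$. ∎

## F Proof of Proposition 2

**The diameter.** We use the Chebyshev argument of Chung et al. (1994). The claim is trivial if $m=N$, or if $\kappa=1$, in which case $G$ is a clique. So assume $1<m=\sqrt\kappa<N$.

For each $k\ge0$, a rescaled Chebyshev polynomial $P$ of degree $k$ satisfies $P(0)=1$ and $|P|\le2e^{-2k/m}$ on $[\lambda_1(G)/\kappa,\lambda_1(G)]$. Let $B_1,B_2$ be the balls of radius $m$ around two vertices at maximum distance. Each contains at least $m$ vertices. If $\mathrm{dist}(B_1,B_2)>k$, then
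$$0=\mathbf 1_{B_1}^\top P(\mathrm{Lap}(G))\mathbf 1_{B_2}\ge\frac{|B_1||B_2|}N-2e^{-2k/m}\sqrt{|B_1||B_2|},$$
and so $k\le\frac m2\ln(2N/m)$. Hence
$$\operatorname{diam}(G)\le2m+1+\frac m2\ln(2N/m)\le5H(N,\kappa).$$

**The hard graphs.** We use the following theorem of Lubotzky et al. (1988). For every prime $\ell\equiv1\pmod{20}$, there is a connected $6$-regular graph with $\ell(\ell^2-1)/2$ vertices, girth at least $2\log_5\ell$, and second largest adjacency eigenvalue at most $2\sqrt5$.

By the prime number theorem for arithmetic progressions, consecutive sizes in this family have ratio at most a constant $\beta\ge1$. Let $C'$ be a constant that is sufficiently large in terms of $\beta$. Assume $N\ge C'$ and $\kappa\ge C'^2$, and put $k=\lfloor m/C'\rfloor\ge1$. Since $N/(3k)\ge C'/3$, the family contains a graph $G_0$ with $n$ vertices, where
$$\frac N{3\beta k}\le n\le\frac N{3k}.$$
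It has $3n$ edges and $\lambda_{n-1}(G_0)\ge6-2\sqrt5>1$. Its girth $g$ is at least $\frac23\log_5n$, and it is as large as we wish if $C'$ is large.

Obtain $G$ by subdividing the edges of $G_0$ with $N-n$ new vertices, spread as evenly as possible. Each edge becomes a path whose length lies between $k$ and $k'=3\beta k$. Put $r=\lfloor kg/20\rfloor$.

*The scale.* We have $n\ge2N/m$ and $k\ge m/(2C')$. Hence $r\ge1$ and $r\ge cH(N,\kappa)$.

*Cycles.* Every cycle of $G$ has length at least $kg>16r$.

*Balls.* A path of length at most $2r$ fully traverses at most $g/10$ subdivided edges. A ball of radius $2r$ therefore meets $O(6^{g/10})$ of them and has $O(\beta k\,6^{g/10})$ vertices. The Moore bound gives $N\ge3kn\ge3k\,5^{g/2-1}$. For large $g$, the ball thus has at most $N/2$ vertices.

*The condition number.* Let $x:V\to\mathbb R$, and let $\bar x$ be its mean over the vertices of $G_0$. Let $\mathcal D_e$ be the sum of the squared increments of $x$ along the path replacing $e$, and put $\mathcal D=\sum_e\mathcal D_e$. The spectral gap of $G_0$ and Cauchy–Schwarz give
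$$\sum_{a\in V(G_0)}(x_a-\bar x)^2\le\sum_{\{a,a'\}\in E(G_0)}(x_a-x_{a'})^2\le k'\mathcal D.$$
If $v$ lies on the path replacing $e$, and $a$ is an endpoint of $e$, then
$$(x_v-\bar x)^2\le2(x_a-\bar x)^2+2k'\mathcal D_e.$$
Each path has at most $2k'$ vertices, and each vertex of $G_0$ is an endpoint of six paths. Summing gives
$$\sum_{v\in V}(x_v-\bar x)^2\le28k'^2\,\mathcal D,$$
so $\lambda_{N-1}(G)\ge1/(28k'^2)$. Since $\lambda_1(G)\le12$, we conclude that
$$\kappa(G)\le336\,(3\beta m/C')^2\le\kappa$$
whenever $C'\ge55\beta$. ∎
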